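# Cyclic Bregman Projections without a Common Solution: Quadrics, Hilbert Spaces, and Three Marginals

Claude

*Autonomous unpublished manuscript*

We study cyclic Bregman projections onto closed convex sets that need not have a common point. For a Legendre function on $\mathbb R^d$, $d\ge2$, we prove that every run staying in a compact subset of the interior of the domain converges to a limit cycle if and only if the graph of the function lies in a quadric. Otherwise convergence fails already for finitely many hyperplanes. The same failure occurs for generalized projections in every smooth, strictly convex, reflexive Banach space that is not a Hilbert space. For the entropy, we give a $3\times3\times3$ table with five nonzero entries and three inconsistent marginals on which iterative proportional fitting, MART and OSEM do not converge to a limit cycle. On larger supports, fitting three marginals can produce uncountably many cluster points.

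## 1. Introduction

Let $X$ be a smooth, strictly convex, reflexive real Banach space with normalized duality mapping $J$. A maximal monotone operator $T:X\to2^{X^*}$ has the resolvents $(J+rT)^{-1}J$, $r>0$. When $T$ is the normal cone of a nonempty closed convex set $C$, they all equal the generalized projection $\Pi_C$, which sends $x$ to the minimizer over $z\in C$ of

$$\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2. \tag{1.1}$$

Zeng, Lin and Yao [1] combined the resolvents of two such operators $T,\widetilde T$ with that of a generalized equilibrium problem whose solution set is $EP$. Their convergence theorems assume that

$$T^{-1}0\cap\widetilde T^{-1}0\cap EP\ne\emptyset, \tag{1.2}$$

and their proofs follow the quantity $\phi(z,x_n)$ for a common solution $z$. Such an assumption is hard to verify, and errors in the data can destroy it.

In a Hilbert space the resolvents are also nonexpansive [1, Lemma 3.1 and Remark 3.3], and this tool needs no common solution. Consider the basic cyclic scheme

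$$x_{n+1}=Sx_n,\qquad S=\Pi_{C_m}\cdots\Pi_{C_1}. \tag{1.3}$$

One application of $S$ is a *sweep*. The scheme *converges to a limit cycle* if $\{x_n\}$ converges. In Euclidean space this happens when one of the sets is bounded (Gubin, Polyak and Raik [2]) and when all of them are hyperplanes (Tanabe [3]), whether or not they intersect.

Scheme (1.3) also makes sense when $\phi$ is replaced by the distance of Bregman [4],

$$D(z,x)=D_h(z,x)=h(z)-h(x)-\langle z-x,\nabla h(x)\rangle. \tag{1.4}$$

Much less is then known in the inconsistent case; see the survey [5]. The convergence theorems of Csiszár and Tusnády [6] and of Bauschke, Combettes and Noll [7] treat two sets and minimize alternately in the two arguments of $D$, which in general is a different scheme.

The entropy is the case of greatest practical interest. It gives iterative proportional fitting [8], which for two marginals is the Sinkhorn algorithm, and it underlies the tomographic methods MART [9] and OSEM [10]. Gietl and Reffel [11] proved that fitting two marginals always converges to a limit cycle. For more marginals, such convergence has been observed experimentally [12]. Byrne [13] lists its proof for MART as an open problem. To our knowledge these questions have remained open.

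This paper determines when the limit cycle theorem holds. First, in Section 3, we consider all Legendre functions on $\mathbb R^d$, $d\ge2$, and runs that stay in a compact subset of the interior of the domain. All such runs converge exactly when the graph of $h$ lies in a quadric (Theorem 3.2). This class contains nonquadratic functions, whose projections turn out to be nonexpansive in a suitable sense. For every other $h$, some product of projections onto hyperplanes interchanges two points. In the setting of (1.1), the same happens in every non-Hilbert space (Corollary 3.4).

Second, in Section 4, we show that three affine constraint sets suffice for the entropy. Proposition 4.1 is an explicit counterexample for proportional fitting with structural zeros, and hence for MART and OSEM. Theorem 4.2 shows that fitting three marginals on a suitable support can approximately simulate any continuous map of a cube into its interior.

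## 2. Preliminaries

Except in Corollary 3.4, we work under the following assumption.

*Assumption A.* The function $h:\mathbb R^d\to(-\infty,\infty]$ is Legendre, that is, proper, lower semicontinuous, convex, essentially smooth and essentially strictly convex.

We write $U=\operatorname{int}\operatorname{dom}h$ and $U^*=\operatorname{int}\operatorname{dom}h^*$. A closed convex set is *admissible* if it meets $U$. No second derivatives are assumed.

**Lemma 2.1** (Rockafellar [14, Theorems 23.9, 26.1 and 26.5]). *The conjugate $h^*$ is Legendre, and $\nabla h:U\to U^*$ is a homeomorphism with inverse $\nabla h^*$. For $x,y\in U$,*

$$D(x,y)=h(x)+h^*(\nabla h(y))-\langle x,\nabla h(y)\rangle=D_{h^*}(\nabla h(y),\nabla h(x)). \tag{2.1}$$

*The restriction of $h$ to an affine subspace meeting $U$ is Legendre on that subspace.*

**Lemma 2.2** (Bauschke and Borwein [15]). *Let $C$ be admissible and $x\in U$. Then $D(\cdot,x)$ has a unique minimizer $\Pi_Cx$ on $C$. It is the only $u\in C\cap U$ such that $\langle z-u,\nabla h(x)-\nabla h(u)\rangle\le0$ for all $z\in C$. Moreover,*

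$$D(z,\Pi_Cx)+D(\Pi_Cx,x)\le D(z,x),\quad\forall z\in C\cap U, \tag{2.2}$$

*with equality if $C$ is affine.*

The map $\Pi_C$ is continuous on $U$. Indeed, it equals $\nabla(h+\iota_C)^*\circ\nabla h$, where $\iota_C$ is the indicator function, and the convex function $(h+\iota_C)^*$ is finite and differentiable on $U^*$.

**Lemma 2.3** (Coxeter [16]). *Five points of the plane, no three collinear, lie on exactly one conic. If no three vertices of a hexagon are collinear and its three pairs of opposite sides are parallel, then its vertices lie on a conic.*

The second assertion is the converse of Pascal's theorem, with the Pascal line at infinity.

We call a function *quadric* on an open set if a nonzero polynomial of degree at most two vanishes on its graph over that set. The next lemma expresses the classical polarity of a quadric in terms of (1.4).

**Lemma 2.4.** *Let $\psi$ be differentiable and strictly convex on a nonempty open convex set $V\subset\mathbb R^d$, $d\ge1$. Put $D=D_\psi$ and $\hat x=(1,x,\psi(x))$. The following are equivalent:*

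(a) *$\psi$ is quadric;*

(b) *there is $w:V\to(0,\infty)$ with $w(y)D(x,y)=w(x)D(y,x)$ for all $x,y\in V$;*

(c) *for all $x,y,z\in V$,*

$$D(x,y)D(y,z)D(z,x)=D(y,x)D(z,y)D(x,z). \tag{2.3}$$

*In this case $\psi$ and $w$ are real analytic, and there is a symmetric bilinear form $Q$ on $\mathbb R^{d+2}$, with one positive and $d+1$ negative eigenvalues, such that*

$$Q(\hat x,\hat y)=w(y)D(x,y). \tag{2.4}$$

*Proof.* Since $\psi$ is not affine, the vectors $\hat x$ span $\mathbb R^{d+2}$. Let $\lambda_y$ be the linear form with $\lambda_y(\hat x)=D(x,y)$.

Assume (a). Homogenization gives a symmetric $Q\ne0$ with $Q(\hat x,\hat x)=0$ on $V$. By differentiation, $Q(\hat y,\cdot)$ vanishes on $\hat y$ and on its $d$ partial derivatives. These span $\ker\lambda_y$, so $Q(\hat y,\cdot)=w(y)\lambda_y$ for some $w(y)$. Symmetry of $Q$ gives the identity in (b). Since $D>0$ off the diagonal and $Q\neq0$, the function $w$ never vanishes and has constant sign. Replacing $Q$ by $-Q$ if necessary gives (b).

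Assume (b). If $\sum c_i\hat y_i=0$, then

$$\sum c_iw(y_i)\lambda_{y_i}(\hat x)=w(x)\lambda_x\Big(\sum c_i\hat y_i\Big)=0,\quad\forall x\in V.$$

Thus $\hat y\mapsto w(y)\lambda_y$ extends linearly. It defines a nonzero symmetric form satisfying (2.4), and (a) follows.

Clearly (b) implies (c). Conversely, under (c), fix $x_0$ and put $w(x_0)=1$ and $w(x)=D(x,x_0)/D(x_0,x)$ for $x\ne x_0$. This gives (b).

For the last assertions, translate any given point to $0$, subtract the tangent function there, and scale so that $w(0)=1/2$. In coordinates $(t,x,z)$ we then have $Q(\hat0,\cdot)=z/2$. Hence the quadratic form of $Q$ is $z(t-b(x)-\gamma z)-A(x)$, with $b$ linear and $A$ quadratic, and

$$\psi(x)=A(x)+b(x)\psi(x)+\gamma\psi(x)^2. \tag{2.5}$$

Since $\psi(x)>0$ for $x\neq0$, this equation near $0$ shows that $A$ is positive definite, which gives the signature. The implicit function theorem shows that $\psi$ is analytic. So is $w(y)=Q(\hat y,(0,0,1))$. □

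The proof also shows that the equation of the quadric has nonzero $z$-derivative, namely $2w$, along the graph. By (2.1) and (2.3), being quadric is preserved by conjugation.

## 3. Limit Cycle Theorem

This section characterizes the functions $h$ for which (1.3) needs no common solution. We start with a substitute for nonexpansiveness.

**Lemma 3.1.** *Suppose that Assumption A holds and $h$ is quadric on $U$. With $w$ as in Lemma 2.4, define the symmetric function*

$$\rho(x,y)=\frac{D(x,y)}{w(x)}=\frac{Q(\hat x,\hat y)}{w(x)w(y)}. \tag{3.1}$$

*Then, for every admissible $C$ and all $x,y\in U$,*

$$\rho(\Pi_Cx,\Pi_Cy)\le\rho(x,y). \tag{3.2}$$

*If equality holds and $x\ne y$, then $\Pi_Cx-\Pi_Cy$ is a positive multiple of $x-y$.*

*Proof.* By the signature of $Q$, its nonzero null vectors form two opposite half-cones. Two vectors in the same half have nonnegative product, which vanishes only if they are proportional. By (2.4), all $\hat x$ lie in the same half.

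Put $u=\Pi_Cx$ and $v=\Pi_Cy$. We may assume $u\ne v$. Let $q=\hat u-\hat v$ and $\sigma=Q(\hat u,\hat v)>0$, so that $Q(q,q)=-2\sigma$. From (2.2) and (2.4),

$$\begin{aligned}
\alpha&:=-Q(\hat x,q)=w(x)[D(v,x)-D(u,x)]\ge w(x)D(v,u)=\frac{w(x)\sigma}{w(u)},\\
\beta&:=Q(\hat y,q)=w(y)[D(u,y)-D(v,y)]\ge w(y)D(u,v)=\frac{w(y)\sigma}{w(v)}.
\end{aligned} \tag{3.3}$$

The vector $\zeta=\hat x-(\alpha/\sigma)q$ satisfies $Q(\zeta,\zeta)=0$ and $Q(\zeta,\hat x)=\alpha^2/\sigma>0$. It therefore lies in the same half-cone as $\hat y$, and

$$0\le Q(\zeta,\hat y)=Q(\hat x,\hat y)-\frac{\alpha\beta}{\sigma}\le w(x)w(y)[\rho(x,y)-\rho(u,v)]. \tag{3.4}$$

This proves (3.2). In case of equality, $\zeta$ is proportional to $\hat y$. Both have first coordinate $1$, so $\zeta=\hat y$ and $x-y=(\alpha/\sigma)(u-v)$. □

**Theorem 3.2.** *Suppose that Assumption A holds and $d\ge2$. The following are equivalent:*

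(i) *$h$ is quadric on $U$;*

(ii) *for every finite family of admissible sets, every sequence (1.3) contained in a compact subset of $U$ converges;*

(iii) *no finite product of projections onto admissible hyperplanes interchanges two distinct points of $U$.*

*If these conditions fail, there is also an attracting orbit of period two. More precisely, there are distinct $x,y\in U$ and a product of projections onto admissible lines and the segment $[x,y]$ that maps a neighborhood of $x$ to $y$ and a neighborhood of $y$ to $x$.*

*Remark 3.3.* Besides the positive definite quadratic forms, the quadric Legendre functions include

$$h(x)=\sqrt{1+|x|^2},\qquad h(x)=-\sqrt{1-|x|^2}\quad(|x|\le1). \tag{3.5}$$

For the first, one may take $\rho=1-\cos\theta$, where $\theta$ is the angle between $(1,x)$ and $(1,y)$. For the second, one may take $\rho=\cosh\theta-1$, where $\theta$ is the distance in the Klein model of hyperbolic space. Their projections are therefore nonexpansive in the spherical and hyperbolic metrics, respectively.

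*Proof of Theorem 3.2.* Clearly (ii) implies (iii). The remaining assertions take six steps.

*Step 1. We claim that (i) implies (ii).*

By Lemma 3.1, $\rho(x_n,x_{n+1})$ decreases to some $r\ge0$. Let $z$ be a cluster point of $\{x_n\}$. Every $z_j=S^jz$ is also a cluster point, and $\rho(z_j,z_{j+1})=r$.

Suppose that $r>0$. Then equality holds in (3.2) at each of the projections taking $(z_j,z_{j+1})$ to $(z_{j+1},z_{j+2})$. Hence all differences $z_{j+1}-z_j$ are positive multiples of one vector. Since $\{z_j\}$ lies in a compact subset of $U$, it converges there. This forces $r=0$, a contradiction.

Thus $Sz=z$. The sequence $\rho(z,x_n)$ is then nonincreasing and tends to zero along a subsequence. So $z$ is the only cluster point.

In Steps 2–5 we take $d=2$, and a *product* means a finite product of projections onto admissible lines. We identify an admissible line $\ell$ with $\mathbb R$. A product $S$ with values in $\ell$ *overshoots* if

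$$Sy<x<y<Sx\quad\text{for some }x,y\in\ell\cap U. \tag{3.6}$$

We shall show that $h$ is quadric if no product overshoots.

Fix $\ell$ and $c_0\in\ell\cap U$. There are an open interval $I\subset\ell\cap U$ around $c_0$ and a compact set $Z\subset U$ such that

$$\{z\in U:D(c,z)\le D(c,x)\}\subset Z,\quad\forall c,x\in I. \tag{3.7}$$

To see this, take a closed ball $B\subset U^*$ centered at $\nabla h(c_0)$. By (2.1), the function $\eta\mapsto D(c,\nabla h^*(\eta))$ is convex. For $c$ near $c_0$, it vanishes at an interior point of $B$ and exceeds a fixed positive number on $\partial B$. Thus $Z=\nabla h^*(B)$ works when $I$ is short enough.

Put $\psi=h|_\ell$. For $x,y\in I$ define

$$M(x,y)=\frac{\psi^*(\psi'(x))-\psi^*(\psi'(y))}{\psi'(x)-\psi'(y)}\quad(x\neq y),\qquad M(x,x)=x. \tag{3.8}$$

This is the slope of a chord of $\psi^*$. Hence $M$ is continuous, symmetric and strictly increasing in each variable. By (2.1), $D(c,x)=D(c,y)$ when $c=M(x,y)$.

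Call two pairs $(x,y)$ and $(x',y')$ in $I^2$ *mirror images* if $M(x,x')=M(y,y')$. Write $(x,y)\rightsquigarrow(x',y')$ if there are products $S_N$ with $S_Nx\to x'$ and $S_Ny\to y'$. This relation is transitive because products are continuous.

*Step 2. We claim that $(x,y)\rightsquigarrow(x',y')$ whenever the pairs are mirror images.*

Let $c=M(x,x')$. Let $u_j$ be the unit direction of $\ell$ rotated through the angle $j\pi/N$, and put

$$\ell_j=c+\mathbb Ru_j,\qquad S_N=\Pi_{\ell_N}\cdots\Pi_{\ell_1}. \tag{3.9}$$

If $x=c$, then $S_Nx=c=x'$. Otherwise write $x_0=x=c+t_0u_0$ and $x_j=\Pi_{\ell_j}x_{j-1}=c+t_ju_j$. By (2.2) and (3.7), all $x_j$ lie in $Z$.

The point $c+t_{j-1}u_j$ of $\ell_j$ is within $O(1/N)$ of $x_{j-1}$. Since $\nabla h$ is uniformly continuous near $Z$,

$$D(x_j,x_{j-1})\le D(c+t_{j-1}u_j,x_{j-1})=o(1/N), \tag{3.10}$$

uniformly in $j$. The equality in (2.2) now gives $D(c,x_j)=D(c,x)-o(1)$, so $|t_j|$ is bounded away from zero. By compactness of $Z$, (3.10) also gives $|x_j-x_{j-1}|=o(1)$. Hence the $t_j$ all have the same sign when $N$ is large.

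Since $u_N=-u_0$, the point $x_N$ lies on $\ell$ on the same side of $c$ as $x'$. On that side $D(c,\cdot)$ is strictly monotone, and $D(c,x_N)\to D(c,x')$. Therefore $S_Nx\to x'$. The same argument, with the same products, gives $S_Ny\to y'$.

Call two nondegenerate compact subintervals of $I$ *congruent* if their pairs of endpoints are joined by a finite chain of mirror images. The order of the endpoints is immaterial, since $(x,y)$ and $(y,x)$ are mirror images. In Steps 3–5 we assume that no product overshoots.

*Step 3. We claim that congruent intervals with the same left endpoint, or the same right endpoint, coincide.*

Suppose that $[x,y]$ and $[x,y']$ are congruent and $y<y'$. Choose $x''\in I$ slightly smaller than $x$, so that

$$M(x,y)<M(x'',y')<M(x,y'). \tag{3.11}$$

There is $y''\in(y,y')$ with $M(x,y'')=M(y',x'')$. By Step 2,

$$(x,y)\rightsquigarrow(x,y')\rightsquigarrow(y'',x'').$$

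Since $x''<x<y<y''$, an approximating product followed by $\Pi_\ell$ overshoots, a contradiction. For right endpoints, reverse the orientation of $\ell$.

*Step 4. We claim that $h|_\ell$ is quadric on $\ell\cap U$.*

Fix $a<b$ in $I$ and $n\ge5$. The rule $x_i\mapsto M(x_{i-1},x_{i+1})$, $0<i<n$, maps the simplex $a=x_0\le x_1\le\dots\le x_n=b$ continuously into itself. Brouwer's theorem gives points with

$$x_i=M(x_{i-1},x_{i+1}),\quad 0<i<n. \tag{3.12}$$

They are distinct, since equality of two neighbors would propagate to all of them. By (3.12), all the intervals $[x_i,x_{i+1}]$ are congruent.

Let $j\ge i+2$. There is $z\in(x_i,x_j)$ with $M(x_{i+1},z)=M(x_i,x_j)$. Then $[z,x_j]$ is congruent to $[x_i,x_{i+1}]$, and hence to $[x_{j-1},x_j]$. Step 3 gives $z=x_{j-1}$. Consequently,

$$M(x_i,x_j)\ \text{depends only on }i+j. \tag{3.13}$$

Let $P_i$ be the point of the graph of $\psi^*$ above $\psi'(x_i)$. No three of these points are collinear. By (3.8) and (3.13), the hexagon $P_iP_{i+4}P_{i+2}P_{i+3}P_{i+1}P_{i+5}$ has parallel opposite sides. Lemma 2.3 puts any six consecutive points on a conic. Since five points determine it, all the $P_i$ lie on one conic.

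The mesh of these partitions tends to zero as $n\to\infty$. Indeed, the shortest gap $[x_j,x_{j+1}]$ has length at most $(b-a)/n$, and $M(x_i,x_{j+1})=M(x_{i+1},x_j)$ for every $i$. If some gaps stayed longer than a fixed positive number, a limit of these equalities would contradict the strict monotonicity of $M$.

Normalize the equations of the conics and pass to a convergent subsequence. This shows that $\psi^*$ is quadric on $\psi'((a,b))$, so $\psi$ is quadric on $(a,b)$. Since $c_0$ was arbitrary and overlapping arcs determine the same conic, the claim follows.

*Step 5. We claim that $h$ is quadric on $U$.*

First, $h$ is analytic. In a small rectangle contained in $U$, fix five abscissae $s_1,\dots,s_5$. By Step 4 and Lemma 2.4, the points $(s_i,h(s_i,t))$ depend analytically on $t$. So do the coefficients of the conic through them, which are given by minors. This conic contains the graph of $h(\cdot,t)$, and its equation has nonzero $z$-derivative along that graph. The analytic implicit function theorem therefore applies.

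Fix $x\in U$ and expand

$$D(x+tu,x)=\sum_{j\ge2}p_j(u)t^j,$$

where $p_j$ is a homogeneous polynomial of degree $j$. For each $u\ne0$, equation (2.5) on the line $x+\mathbb Ru$ gives $p_2>0$ and numbers $b,\gamma$ such that

$$p_3=bp_2,\qquad p_4=bp_3+\gamma p_2^2,\qquad p_5=bp_4+2\gamma p_2p_3.$$

Eliminating $b$ and $\gamma$ yields the polynomial identity

$$p_2^2p_5-3p_2p_3p_4+2p_3^3=0. \tag{3.14}$$

The positive definite binary form $p_2$ is irreducible over $\mathbb R$. Hence $p_3=\tau p_2$ for a linear form $\tau$ depending on $x$. In terms of partial derivatives,

$$h_{ijk}=\tau_ih_{jk}+\tau_jh_{ik}+\tau_kh_{ij}. \tag{3.15}$$

Contraction with the inverse Hessian gives $\nabla\log\det\nabla^2h=4\tau$. Thus $w=(\det\nabla^2h)^{-1/4}$ satisfies $\nabla\log w=-\tau$.

On the line $\ell=x+\mathbb Ru$, Lemma 2.4 supplies a weight $w_\ell$, and

$$\frac{w_\ell(x+tu)}{w_\ell(x)}=\frac{D(x+tu,x)}{D(x,x+tu)}=\frac{p_2+p_3t+O(t^2)}{p_2+2p_3t+O(t^2)}=1-\tau(u)t+O(t^2). \tag{3.16}$$

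As $x$ was arbitrary, $w/w_\ell$ is constant on each $\ell\cap U$. So $w$ satisfies Lemma 2.4(b), and $h$ is quadric.

*Step 6. We claim that, for any $d\ge2$, failure of (i) implies failure of (iii) and the final assertion.*

First let $d=2$. By Steps 3–5, some product $S$ satisfies (3.6). We correct it to an exact interchange.

Let $c,v$ be distinct points of $\ell\cap U$, and let $\ell_\theta$ be $\ell$ rotated about $c$ through the angle $\theta$. The product $\Pi_\ell\Pi_{\ell_\theta}$ fixes $c$. Its value at $v$ is continuous in $\theta$, because $\Pi_{\ell_\theta}v$ is the zero of a strictly increasing directional derivative that depends continuously on $\theta$. This value is $v$ for $\theta=0$, and it is $c$ when $\ell_\theta$ is orthogonal to $\nabla h(v)-\nabla h(c)$. We can therefore fix $c$ and move $v$ to any point between them.

Now fix $Sy$ and move $Sx$ to $y$. Then fix $y$ and move $Sy$ to $x$. The resulting product interchanges $x$ and $y$.

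For general $d$, take three points violating (2.3). Choose an affine plane $\eta_0+L\mathbb R^2$, with $L$ injective, containing their gradients. By Lemma 2.1, the functions

$$g(s)=h^*(\eta_0+Ls),\qquad\bar h=g^* \tag{3.17}$$

are Legendre on $\mathbb R^2$. Let $\Sigma=\{x\in U:\nabla h(x)\in\eta_0+L\mathbb R^2\}$. Since $L^*\nabla h^*(\eta_0+Ls)=\nabla g(s)$, the map $L^*$ is a bijection from $\Sigma$ onto $\operatorname{int}\operatorname{dom}\bar h$. By (2.1) it preserves Bregman distances. Thus $\bar h$ is not quadric, and some product of its line projections interchanges two points.

An admissible line $\ell=\{\bar x:\langle a,\bar x\rangle=b\}$ corresponds to the admissible hyperplane $H=\{x:\langle La,x\rangle=b\}$. By Lemma 2.2, both projections add to $s$ the unique multiple of $a$ that makes $\langle a,\nabla g(s)\rangle=b$. Hence $\Pi_H\Sigma\subset\Sigma$ and $L^*\Pi_H=\Pi_\ell L^*$ on $\Sigma$. The interchange lifts to $U$, so (iii) fails.

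For the final assertion, restrict $h$ itself to a plane containing the three points. Steps 3–5 give lines in that plane whose product $S$ satisfies (3.6). Regarded as a map on all of $U$, this product is continuous and has values in $\ell$. The projection onto $[x,y]$ sends the points of $\ell\cap U$ beyond an endpoint to that endpoint. Therefore $\Pi_{[x,y]}S$ has the required property. □

**Corollary 3.4.** *For a smooth, strictly convex, reflexive real Banach space $X$, the following are equivalent:*

(i) *$X$ is a Hilbert space;*

(ii) *every bounded orbit of every finite product of resolvents $(J+r_iT_i)^{-1}J$, with $T_i$ maximal monotone and $r_i>0$, converges weakly;*

(iii) *no finite product of generalized projections onto closed hyperplanes interchanges two distinct points.*

*Proof.* In a Hilbert space such a product is averaged. If it has a bounded orbit, it has a fixed point, and its iterates converge weakly [17]. Thus (i) implies (ii), and (ii) clearly implies (iii).

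If (i) fails, the parallelogram law fails in some plane $L\mathbb R^2\subset X^*$. The Legendre function $g(s)=\frac12\|Ls\|^2$ is not quadric: otherwise, applying (2.5) at $ts$ and letting $t\to0$ would show that $g$ is a quadratic form. By Theorem 3.2, a product of line projections for $g^*$ interchanges two points. The generalized projection has the variational characterization of Lemma 2.2 with $J$ in place of $\nabla h$ [1, Lemma 2.2]. The lifting in Step 6 therefore applies with $\Sigma=J^{-1}(L\mathbb R^2)$, and (iii) fails. □

*Remark 3.5.* The proof gives no bound on the number of hyperplanes. Rotation by many projections through small angles is a familiar Hilbert space device; compare Hundal [18]. Step 4 is related to the description of the Lagrangian means that are quasi-arithmetic [19]. The use of (3.15) is a form of the classical Maschke–Pick–Berwald characterization of quadrics [20].

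## 4. Nonconvergence Theorem

We now take the entropy $h(p)=\sum_{e\in E}(p_e\log p_e-p_e)$, where $E\subset\mathbb N^3$ is the finite support of a three-way table. The three coordinates define partitions $\mathcal P_1,\mathcal P_2,\mathcal P_3$ of $E$. The $j$th *marginal* assigns a target $t_B>0$ to each block $B\in\mathcal P_j$. By Lemma 2.2, the projection onto the tables with this marginal is

$$p_e\longmapsto\frac{t_B\,p_e}{\sum_{f\in B}p_f},\qquad e\in B\in\mathcal P_j. \tag{4.1}$$

A sweep $S$ of iterative proportional fitting applies (4.1) for $j=1,2,3$. Multiplying a marginal by a constant rescales the table produced at that step and does not affect the next one. We use unnormalized marginals; passing to probability vectors only multiplies all the tables $S^np$, $n\ge1$, by one constant.

We begin with an example that can be checked by hand.

**Proposition 4.1.** *Let $p_1,\dots,p_5$ be the entries in the cells $(1,1,1)$, $(2,1,1)$, $(1,3,2)$, $(2,2,3)$, $(3,2,1)$, all other entries being zero. Prescribe the marginals*

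$$\begin{array}{llll}
\mathcal P_1:& p_1+p_3=10^5,& p_2+p_4=10^3,& p_5=1,\\
\mathcal P_2:& p_1+p_2=1,& p_4+p_5=10^3,& p_3=1,\\
\mathcal P_3:& p_1+p_2+p_5=10^6,& p_3=10^4,& p_4=1.
\end{array} \tag{4.2}$$

*Start from $p_1=\dots=p_5=1$. Then $p_1\ge40000$ after every odd sweep, and $p_1\le1500$ after every even sweep.*

*Proof.* After any sweep, $p_3=10^4$ and $p_4=1$. Write $x=p_1$, $y=p_2$, $s=x+y$ and $R=x/y$. The first step of the next sweep gives

$$p_1=\frac{10^5x}{x+10^4},\qquad p_2=\frac{10^3y}{y+1},\qquad p_4=v:=\frac{10^3}{y+1},\qquad p_5=1.$$

The other two steps preserve $p_1/p_2$, and the second gives $p_1+p_2=1$ and $p_5=10^3/(1+v)$. Thus the new values of $R$ and $s$ are

$$R^+=100\,\frac{x+R}{x+10^4},\qquad s^+=10^6\,\frac{1+v}{1001+v}. \tag{4.3}$$

Consider the regions

$$\mathcal H:\ x\ge40000,\ y\ge2000,\ R\le100;\qquad
\mathcal L:\ 999\le s\le1500,\ 80\le R\le100. \tag{4.4}$$

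In $\mathcal H$ we have $0<v<1/2$. By (4.3), $999<s^+<1500$ and $80\le R^+\le100$. So $\mathcal H$ is mapped into $\mathcal L$.

In $\mathcal L$ we have $y<19$ and $980<x<1500$. Hence $v>50$, $s^+>48000$ and $8<R^+<14$. It follows that $x^+>42000$ and $y^+>3200$. So $\mathcal L$ is mapped into $\mathcal H$.

The first sweep from the initial table gives $R=100$ and $s=10^6\cdot501/1501$, which is a point of $\mathcal H$. □

Larger supports allow far more complicated behavior.

**Theorem 4.2.** *Let $K=[1,2]^k$, let $F:K\to\operatorname{int}K$ be continuous, and let $\delta>0$. There exist a finite support $E\subset\mathbb N^3$, three positive marginals, an integer $m\geq1$, a coordinate projection $\pi:\mathbb R^E\to\mathbb R^k$, and a continuous map $p:K\to(0,\infty)^E$ with $\pi p(y)=y$, such that:*

(i) *the tables $S^np(y)$, $n\ge0$, $y\in K$, lie in one compact subset of $(0,\infty)^E$;*

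(ii) *the vectors $y_n=\pi S^{mn}p(y)$ belong to $K$ and satisfy*

$$|y_{n+1}-F(y_n)|<\delta,\quad\forall n\ge0. \tag{4.5}$$

*Both conclusions persist under sufficiently small changes of the marginals and of the initial table on $E$, provided that $y_0\in K$.*

*Proof.* We may assume that $\delta<\operatorname{dist}(F(K),\partial K)$.

*Step 1. We replace $F$ by a formula without subtraction.*

For a finite set $Z\subset K$ and a positive integer $r$, put

$$\omega_a(y)=\Big(\sum_{i=1}^k\Big(\frac{y_i}{a_i}+\frac{a_i}{y_i}\Big)\Big)^{-r},\qquad
\Phi(y)=\frac{\sum_{a\in Z}\omega_a(y)F(a)}{\sum_{a\in Z}\omega_a(y)}. \tag{4.6}$$

For $y\in K$, the sum over $i$ lies between $2k+|y-a|^2/4$ and $2k+|y-a|^2$. If $Z$ is an $\eta$-net, the relative weight of the points with $|y-a|\ge3\eta$ therefore tends to zero uniformly as $r\to\infty$. Choose $\eta$ and then $r$ so that $|\Phi-F|<\delta/2$ on $K$.

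The map $\Phi$ sends all of $(0,\infty)^k$ into $K$. Its components are built from variables and positive constants by sums, products and reciprocals.

*Step 2. We realize these operations by blocks of a table.*

Number the individual steps $1,2,\dots$. Step $n$ has *phase* $n$ modulo $3$ and uses the corresponding partition. A *wire of phase $j$* is a cell that is written by one gate in phase $j$, is read by another gate in phase $j+1$, and forms a singleton block in phase $j+2$. Its *signal* is its value just after it is written.

There are three kinds of gate. Their outputs are wires of phase $j$, and their targets depend on a parameter $\varepsilon>0$.

(G1) There is one output $f$ and no input. In phases $j-1$ and $j$, the block $\{f\}$ has a fixed target $c>0$.

(G2) There are one or more inputs $e_i$ of phase $j-1$ and one or more outputs. In phase $j$, all inputs and outputs form one block with target $\varepsilon^{-1}$. In phase $j-1$, each output is a singleton with target $\varepsilon$.

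(G3) There are inputs $e,e'$ of phases $j-1,j$, one output $f$, and two private cells $z,g$. The blocks and targets are as follows.

| Phase | Block | Target | Block | Target |
|---|---|---|---|---|
| $j$ | $\{z,e\}$ | $1$ | $\{g,f\}$ | $\varepsilon^{-1}$ |
| $j+1$ | $\{z,e'\}$ | $\varepsilon^{-1}$ | $\{g\}$ | $\varepsilon$ |
| $j+2$ | $\{z,g\}$ | $\varepsilon$ | $\{f\}$ | $\varepsilon^3$ |

A finite network of gates, in which each wire is written by one gate and read by one gate, defines three partitions of its cells. No two cells share all three blocks, since every cell other than the cells $z$ has a singleton block, and distinct cells $z$ share no block. The cells can thus be identified with a subset $E$ of $\mathbb N^3$.

After a step of phase $j$, write each entry as $p_e=\varepsilon^{\nu(e,j)}\xi_e$, with the following exponents:

- A wire has exponent $0$ after it is written, and the exponent of its target after its singleton step.
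- After it is read, a wire has exponent $0$ if it is the input $e$ of (G3), and $-1$ otherwise.
- In (G3), the exponents after phases $j,j+1,j+2$ are $1,0,1$ for $z$ and $-1,1,2$ for $g$.

Let a block $B$ of phase $j$ have target $c_B\varepsilon^{\nu_B}$, and put $\mu_B=\min_{f\in B}\nu(f,j-1)$. Inspection of the gates gives $\nu(e,j)=\nu_B+\nu(e,j-1)-\mu_B$ for $e\in B$. Hence (4.1) becomes

$$\xi_e\longmapsto\frac{c_B\,\xi_e}{\sum_{f\in B}\varepsilon^{\nu(f,j-1)-\mu_B}\xi_f}. \tag{4.7}$$

This formula extends continuously to $\varepsilon=0$. The rescaled sweeps $S_\varepsilon$ therefore converge to a continuous self-map $S_0$ of $O=(0,\infty)^E$, uniformly on compact sets.

For $\varepsilon=0$, from any initial state, the signals written at steps $n\ge5$ satisfy

$$\xi_f(n)=c,\qquad
\xi_f(n)=\frac1{\sum_i\xi_{e_i}(n-1)},\qquad
\xi_f(n)=\frac1{\xi_e(n-4)\,\xi_{e'}(n-3)} \tag{4.8}$$

for (G1), (G2) and (G3), respectively. The first two formulas are immediate. For the third, let $a,b$ be the two input signals. After steps $n-4,n-3,n-2$, the value of $\xi_z$ is $1$, $1/a$, $1/(ab)$. Then $\xi_g(n-1)=ab$ and $\xi_f(n)=1/(ab)$.

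*Step 3. We connect the gates in a loop that iterates $\Phi$.*

By (4.8), the gates produce constants, reciprocals, sums and products. Two gates (G2) copy a signal with delay $2$. A gate (G3) with second input $1$, followed by (G2), copies it with delay $5$. Thus a signal can be copied with any delay of at least $4$.

Represent each component $\Phi_i$ by a tree of gates whose root wire has phase $0$. Pass the $i$th root through two gates (G2), the second having one output for each occurrence of the variable $y_i$ in the trees. If the delay from that occurrence to its root is $\kappa$, connect the output to it by a copy with delay $3m-2-\kappa$. Here $m$ is so large that all these delays are at least $4$. Every path from a root to the next root then has delay $3m$, and all phases match.

Let $\pi$ select the root wires. By (4.8),

$$\pi S_0^m\xi=\Phi(\pi\xi) \tag{4.9}$$

for all $\xi\in S_0^2(O)$. From sweep $m+2$ on, the root signals therefore lie in $K$. Every cycle of the network passes through a root. So, after a fixed further number of sweeps, the entire state is a continuous positive function of finitely many such root signals. Consequently $S_0^N(O)$ is relatively compact in $O$ for some $N\ge2$.

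For $y\in K$, obtain $\xi(y)$ from $S_0^2(1,\dots,1)$ by replacing the root entries by $y$. The roots have just been written, and the derivation of (4.8) allows arbitrary input signals. Thus (4.9) also holds along the forward orbit of $\xi(y)$.

*Step 4. We pass to $\varepsilon>0$.*

The set

$$\Lambda=\overline{S_0^N(O)}\cup\bigcup_{0\le n<N}S_0^n\xi(K)$$

is compact in $O$, and (4.9) holds on it. Choose a compact neighborhood $W\subset O$ of $\Lambda$ on which $|\pi S_0^m-\Phi\pi|<\delta/2$. Note that $S_0^n(W)\subset\Lambda$ for $n\ge N$. For small $\varepsilon>0$, locally uniform convergence gives

$$\begin{gathered}
|\pi S_\varepsilon^m-\Phi\pi|<\delta/2\quad\text{on }W,\\
S_\varepsilon^n\xi(K)\subset\operatorname{int}W\quad(0\le n<N),\qquad
S_\varepsilon^n(W)\subset\operatorname{int}W\quad(N\le n<2N).
\end{gathered} \tag{4.10}$$

By composition, the last inclusion holds for all $n\ge N$. So the orbits starting in $\xi(K)$ remain in $W$.

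Fix such an $\varepsilon$, and let $p(y)$ be the table corresponding to $\xi(y)$. This gives (i). The root entries have exponent zero, so the rescaling does not change them. If $y_n\in K$, then (4.10) and Step 1 give (4.5), and hence $y_{n+1}\in K$. This proves (ii).

Finally, (4.10) consists of finitely many open conditions on compact sets. They survive small changes of the targets and of the initial table. □

*Remark 4.3.* Three is the least number of marginals for which convergence to a limit cycle can fail, by [11]. Structural zeros are also needed in this setting, since on a full support the product of the normalized marginals is a positive common solution.

Now regard the entries on $E$ as the unknowns of a system $Ap=t$, where $A$ is the zero-one incidence matrix of blocks and cells. The MART step for row $B$ and the OSEM step for a set $\mathcal P$ of rows are

$$p_e\longmapsto p_e\Big(\frac{t_B}{(Ap)_B}\Big)^{A_{Be}},\qquad
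p_e\longmapsto\frac{p_e}{\sum_{B\in\mathcal P}A_{Be}}\sum_{B\in\mathcal P}\frac{A_{Be}t_B}{(Ap)_B}. \tag{4.11}$$

If the rows are ordered and grouped as $\mathcal P_1,\mathcal P_2,\mathcal P_3$, a sweep of either method is exactly $S$. All results of this section therefore apply to both methods, with strictly positive data and starting vectors. In particular, (4.2) is a counterexample with nine equations in five unknowns.

**Corollary 4.4.** *For iterative proportional fitting with three positive marginals, the following hold.*

(i) *For every integer $q\geq2$ there are a support $E$ and a nonempty open set of marginals and positive initial tables on $E$ for which $\{S^np\}$ has at least $q$ cluster points.*

(ii) *There are a support $E$, marginals and a positive initial table on $E$ for which $\{S^np\}$ has uncountably many cluster points. In particular, it approaches no periodic orbit of any length.*

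*Proof.* We apply Theorem 4.2 with $k=1$.

For (i), take $q$ disjoint closed intervals in $(1,2)$. Let $F$ map each of them to the midpoint of the next, cyclically, and let $\delta$ be smaller than their half-lengths. If $y_0$ is interior to one of them, then $y_n$ visits all of them infinitely often.

For (ii), take disjoint nondegenerate closed intervals $I_0,I_1\subset[1.3,1.7]$. Let $F$ take the values $1.1$ and $1.9$ at the two endpoints of each, and let $\delta=0.1$. Each $y_n$ is a continuous function of $y_0$. If it maps a closed interval onto $I_0$ or $I_1$, then by (4.5) the image of that interval under $y_{n+1}$ contains both. Choosing nested closed subintervals, we realize any prescribed binary itinerary of $\{y_n\}$.

Choose an itinerary that contains every finite binary word infinitely often. By compactness of the orbit closure and continuity of $S$, every infinite binary word is then the itinerary of some cluster point of $\{S^{mn}p\}$. Different words give different cluster points. □
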